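\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\usepackage{enumitem}

\def\R{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\TT{\mathbb{T}}
\def\Hs{H_{\mathrm s}}
\def\Hr{H_{\mathrm r}}
\def\Xs{X_{\mathrm s}}
\def\OO{\mathrm{O}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\title{Turnpike in analytic nonlinear optimal control: the complete expansion of the value function, and when it converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-dimensional control-affine problems with analytic data, quadratic control cost and fixed endpoints. We assume linear growth of the dynamics and strict dissipativity at a steady state with controllable linearization. For almost all endpoints that can be joined to this turnpike, the value function has a large-time expansion to all orders, in exponentials with polynomial coefficients. Our main result is a zero--one law for this series. If the Pontryagin Hamiltonian has a convergent Birkhoff normalization at the turnpike, the series converges to the value function for large horizons. Otherwise it diverges for almost all horizons and endpoints. Convergence always holds in dimension one, and in dimension two when the optimal closed-loop poles are not real. In every other case, a suitable perturbation of the state cost, vanishing to fourth order, produces divergence for almost every amplitude. When all the poles are real, an explicit summation formula recovers the value function from the series, whether or not it converges.
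\end{abstract}

\section{Introduction and formulation of the problem}

\subsection{Setting}

Given $T>0$ and $w=(y_0,y_1)\in\R^n\times\R^n$, consider the control system
\begin{equation}\label{syst}
\dot y=f(y)+g(y)u,\qquad y(0)=y_0,\quad y(T)=y_1,
\end{equation}
with $u\in L^2([0,T],\R^m)$, and the value function
\begin{equation}\label{value}
V_T(w)=\inf\int_0^T\Big(\ell(y(t))+\frac12|u(t)|^2\Big)\,dt .
\end{equation}
The following assumptions are in force throughout the paper.
\begin{enumerate}[label=$\bf(H_{\arabic*})$]
\item\label{H1} The maps $f$, $g$, $\ell$ are real analytic on $\R^n$, and $|f(y)|+|g(y)|\leq C(1+|y|)$.
\item\label{H2} There exist $(\bar y,\bar u)$ with $f(\bar y)+g(\bar y)\bar u=0$, a real analytic function $S$ and $c>0$ such that, with $\bar V=\ell(\bar y)+\frac12|\bar u|^2$, we have for all $(y,u)$
$$
\ell(y)+\tfrac12|u|^2-\bar V-\nabla S(y)\cdot(f(y)+g(y)u)\geq c\big(|y-\bar y|^2+|u-\bar u|^2\big).
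$$
\item\label{H3} The linearization of \eqref{syst} at $(\bar y,\bar u)$ satisfies the Kalman condition.
\end{enumerate}
Assumption \ref{H2} is strict dissipativity with a quadratic rate. Linear quadratic (LQ) tracking problems with positive definite weights satisfy it with a linear $S$.

\subsection{Turnpike and first two terms of the expansion}

\subsubsection{Static problem and extremal system}

By \ref{H2}, the pair $(\bar y,\bar u)$ is the only optimal steady state. The normal extremals of the Pontryagin maximum principle are the solutions of $\dot y=\partial_pH$, $\dot p=-\partial_yH$, with control $u=g(y)^\top p$, where
$$
H(y,p)=p\cdot f(y)+\tfrac12|g(y)^\top p|^2-\ell(y).
$$
For complex arguments, dot products and the square in this formula are extended bilinearly. We write $\Phi_t$ for the flow of $H$ and $\pi(y,p)=y$. The point $(\bar y,\bar p)$, with $\bar p=\nabla S(\bar y)$, is a hyperbolic equilibrium (see Section \ref{sec_reduction}). Its eigenvalues, repeated according to multiplicity, are
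$$
\pm\lambda_1,\dots,\pm\lambda_n,\qquad \nu=\min_j\Re\lambda_j>0 .
$$
We call the $\lambda_j$ the \emph{exponents}. The numbers $-\lambda_j$ are the optimal closed-loop poles of the LQ approximation of the problem.

\subsubsection{Two-term expansion}

Let $V_f(y_0)$ be the infimum of $\int_0^{+\infty}(\ell+\frac12|u|^2-\bar V)\,dt$ over the trajectories that start at $y_0$ and tend to $\bar y$. Let $V_b(y_1)$ be the infimum of the same integral over $(-\infty,0]$, for trajectories that come from $\bar y$ and end at $y_1$. These are the forward and backward stabilization problems. When both values are finite, define the remainder $R_T$ by
\begin{equation}\label{twoterm}
V_T(w)=T\bar V+V_f(y_0)+V_b(y_1)+R_T(w).
\end{equation}
The leading term reflects the turnpike property \cite{SZ,TZ,TZsurvey}. A\v{s}kovi\'c, Tr\'elat and Zidani proved that $R_T$ tends to zero for dissipative nonlinear problems \cite{ATZ2}, and that it does so exponentially for LQ problems \cite{ATZ1}; see also \cite{EKPZ} for a free final state. They observe in \cite{ATZ1} that the LQ expansion can be pushed to any order, but find no interpretation for the further terms.

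In the LQ case those terms come from a Neumann series, whose sum is $R_T$. The finite-horizon problem is then solved exactly by its large-time asymptotics. We determine which nonlinear problems share this property, and what the further terms represent.

\section{Complete expansion of the value function. Main results}

\subsection{A preliminary comment}

Expansions in exponentials with polynomial coefficients are classical near a hyperbolic equilibrium. They occur in the work of Foias and Saut \cite{FS} and, for eikonal equations, in \cite{BFRZ,HS}. The local part of Theorem \ref{thm1} below adapts their method. Our main concern is the convergence of the series.

The closest precedent that we know is the Dulac series of a planar saddle. Its divergence, in connection with normalization, was studied by Trifonov \cite{Trifonov}. Ilyashenko \cite{Ilyashenko} and \'Ecalle \cite{Ecalle} showed that it determines the transition map, and the continuation to complex times used in Section \ref{sec_sum} comes from their work. From Hamiltonian dynamics we borrow Zung's description of normalization by torus actions \cite{Zung}, P\'erez-Marco's argument on polynomial families \cite{PM}, and Poincar\'e's method of resonant tori. Siegel \cite{Siegel} proved generic divergence of the normalization under general perturbations of a Hamiltonian. We need a different statement, because the Hamiltonians of control problems have a special form and we perturb only $\ell$.

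\subsection{Regular endpoints}

We shall see that every solution of the forward stabilization problem is the projection of a unique orbit in the stable manifold $W^s$ of $(\bar y,\bar p)$. We call $y_0$ \emph{regular} if $V_f(y_0)<+\infty$, the solution is unique, and $\pi|_{W^s}$ is a local diffeomorphism at the initial point of this orbit. Regular final points are defined in the same way, with the backward problem and the unstable manifold. We denote by $\Omega$ the set of pairs formed by a regular initial point and a regular final point.

\subsection{Birkhoff normal form}

Let $(\xi,\eta)$ be canonical coordinates on $\CC^{2n}$, playing the roles of $(y,p)$. A monomial $\xi^\alpha\eta^\beta$ is \emph{resonant} if $(\alpha-\beta)\cdot\lambda=0$. By Birkhoff's theorem (see \cite{Zung}), there is a formal symplectic map $\Theta$, with $\Theta(0)=(\bar y,\bar p)$, such that
\begin{equation}\label{BNF}
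H\circ\Theta=-\bar V+\Hs+\Hr,\qquad \Hs=-\sum_{j=1}^n\lambda_j\xi_j\eta_j .
\end{equation}
Here $\Hr$ is a series of nonconstant resonant monomials, whose quadratic part generates a nilpotent linear vector field. We say that $H$ is \emph{normalizable} if $\Theta$ can be chosen convergent. Two classical results will be used.
\begin{itemize}
\item If $H$ is Liouville integrable near $(\bar y,\bar p)$, with holomorphic first integrals, then it is normalizable \cite{Ito,Zung}. In particular this holds when $n=1$.
\item If $n=2$ and $\lambda_1/\lambda_2\notin\R$, then $H$ is normalizable (Moser \cite{Moser}; see also \cite{Giorgilli}).
\end{itemize}

\subsection{Main results}

Let $\Lambda=\{k\cdot\lambda\ \mid\ k\in\N^n\setminus\{0\}\}$. Only finitely many elements of $\Lambda$ have real part below a given bound.

\begin{theorem}\label{thm1}
Assume \ref{H1}--\ref{H3}. The set $\Omega$ is open, contains $(\bar y,\bar y)$, and has full measure in $\{V_f<+\infty\}\times\{V_b<+\infty\}$. There exist $\kappa>0$ and unique functions $P_\mu(T,w)$, $\mu\in\Lambda$, analytic in $w\in\Omega$ and polynomial in $T$ of degree at most $\kappa\Re\mu$, such that for every $N$
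\begin{equation}\label{expansion}
R_T(w)=\sum_{\mu\in\Lambda,\ \Re\mu\leq N}P_\mu(T,w)\,e^{-\mu T}+\OO(e^{-NT})
\end{equation}
as $T\to+\infty$. This holds locally uniformly on $\Omega$, with all derivatives in $w$.
\end{theorem}

The next statement is the main result. It involves no arithmetic condition on the exponents, and allows resonances and Jordan blocks.

\begin{theorem}\label{thm2}
Assume \ref{H1}--\ref{H3}.
\begin{enumerate}[label=\rm(\roman*)]
\item If $H$ is normalizable, then every point of $\Omega$ has a neighborhood on which, for all $T$ larger than some $T_1$,
$$
V_T(w)=T\bar V+V_f(y_0)+V_b(y_1)+\sum_{\mu\in\Lambda}P_\mu(T,w)\,e^{-\mu T},
$$
with absolute and uniform convergence.
\item If $H$ is not normalizable, then for almost every $(T,w)\in(0,+\infty)\times\Omega$,
$$
\sup_{\mu\in\Lambda}|P_\mu(T,w)|^{1/\Re\mu}=+\infty .
$$
In particular, the terms of the series are unbounded.
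\end{enumerate}
\end{theorem}

If the exponents are linearly independent over $\mathbb Q$, then $H\circ\Theta$ depends only on the products $\xi_j\eta_j$. In that case the expansion converges if and only if the extremal system is Liouville integrable near the turnpike, with holomorphic integrals.

We can also list the LQ approximations that guarantee convergence.

\begin{theorem}\label{thm3}
Assume \ref{H1}--\ref{H3}.
\begin{enumerate}[label=\rm(\roman*)]
\item If $n=1$, or if $n=2$ and the exponents are not real, then case {\rm(i)} of Theorem \ref{thm2} holds.
\item If $n\geq3$, or if $n=2$ and the exponents are real, then there is an entire function $\psi=\OO(|y-\bar y|^4)$, nonnegative on $\R^n$, such that for almost every $t>0$ the problem with state cost $\ell+t\psi$ falls under case {\rm(ii)} of Theorem \ref{thm2}.
\end{enumerate}
\end{theorem}

The perturbed problems satisfy \ref{H1}--\ref{H3} and have the same dynamics, turnpike and LQ approximation as the original one. For example, suppose that the LQ approximation is $\ddot x=u$ with cost $\frac12(x^2+\rho\dot x^2+u^2)$, $\rho>0$. The exponents solve $\lambda^4-\rho\lambda^2+1=0$, so convergence is guaranteed exactly when $\rho<2$.

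The meaning of the coefficients is given by the following proposition. In the normal form, the horizon enters in two ways: through the factors $z_j=e^{-\lambda_jT}$ produced by $\Hs$, and as the time $\tau=T$ in the formal flow $\mathcal N_\tau$ of $\Hr$. We let these variables be independent. Products of vectors such as $zb$ are taken componentwise.

\begin{proposition}\label{prop1}
Eliminating $a,b\in\CC^n$ from the formal relations
\begin{equation}\label{relation}
(y_0,p_0)=\Theta(a,zb),\qquad (y_1,p_1)=\Theta\big(\mathcal N_\tau(za,b)\big)
\end{equation}
gives $p_1\cdot dy_1-p_0\cdot dy_0=d_wW$ for a unique formal series $W=\sum_{k\in\N^n}W_k(\tau,w)z^k$ vanishing at $w=(\bar y,\bar y)$. As Taylor series at that point,
$$
V_f(y_0)+V_b(y_1)=W_0,\qquad P_\mu(\tau,w)=\sum_{k\cdot\lambda=\mu}W_k(\tau,w).
$$
\end{proposition}

\begin{remark}
Suppose that $\Theta$ converges and that $H\circ\Theta=-\bar V-h(I)$, where $I_j=\xi_j\eta_j$. Define $S_f(y,\eta)$ and $S_b(y,\xi)$, vanishing at the equilibrium, by $dS_f=-p\cdot dy-\xi\cdot d\eta$ and $dS_b=p\cdot dy-\eta\cdot d\xi$. For endpoints near $\bar y$ and large $T$, we have along the optimal extremal
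$$
V_T=T\big(\bar V+h(I)-I\cdot\nabla h(I)\big)+S_f(y_0,\eta(0))+S_b(y_1,\xi(T))+\sum_jI_j .
$$
Indeed, both sides agree at $(\bar y,\bar y)$, and they have the same differential in $w$ because $\xi_j(T)=e^{-T\partial_jh(I)}\xi_j(0)$. Since $S_f(\cdot,0)=V_f$ and $S_b(\cdot,0)=V_b$, the three-part structure of \eqref{twoterm} persists to all orders. The powers of $T$ in \eqref{expansion} come from the nonlinear part of $h$.
\end{remark}

\section{Proof of Theorem \ref{thm1} and of Proposition \ref{prop1}}

\subsection{Preliminary}\label{sec_reduction}

Translate $\bar y$ to $0$ and put $v=u-g^\top\nabla S$. The left-hand side of the inequality in \ref{H2} equals $\frac12|v|^2+q(y)$, with $q=-\bar V-H(\cdot,\nabla S)$. Take $v$ as the control, $f+gg^\top\nabla S$ as the drift and $q$ as the state cost. This subtracts $T\bar V+S(y_1)-S(y_0)$ from $V_T$ and replaces $H$ by $H(y,p+\nabla S(y))+\bar V$. It affects neither $R_T$, nor normalizability, nor the Kalman condition. Returning to the original letters, we may assume
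$$
f(0)=0,\qquad \ell(0)=0,\qquad \ell(y)\geq c|y|^2,\qquad \bar p=0,\qquad\bar V=0 .
$$

From the growth condition we retain only the following property.
\begin{enumerate}[label=$\bf(B)$]
\item\label{B} A trajectory defined on an interval of length at least $1$, with cost at most $J$, stays in a ball about $0$ whose radius depends only on $J$ and tends to $0$ with $J$.
\end{enumerate}
To check it, use the original control. The integral of $|y|^2+|u-\bar u|^2$ is at most $J/c$, and $|\dot y|\leq C|y|+C(1+|y|)|u-\bar u|$. Each unit interval contains a time at which $|y|^2\leq J/c$, and Gronwall's lemma applies from that time.

By \ref{B}, trajectories of finite cost on a half-line tend to $0$. Since the system is affine in $u$, the direct method provides minimizers for $V_f$, $V_b$ and $V_T$, $T\geq1$, whenever these values are finite.

With $A=Df(0)$, $B=g(0)$ and $Q=\nabla^2\ell(0)>0$, the linearized extremal system has the matrix
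$$
M=\begin{pmatrix}A&BB^\top\\ Q&-A^\top\end{pmatrix}.
$$
By the algebraic Riccati theory, $M$ is hyperbolic and $\pi$ is an isomorphism on its stable and unstable subspaces \cite{ATZ1,TZ}. We denote the corresponding spectral projectors by $\pi_s$ and $\pi_u$.

\subsection{Endpoints near the turnpike}

Fix $\gamma\in(0,\nu/2)$ and $C_0=4(n+1)/\gamma$. If some exponent is not real, set $\mathcal D=[T_0,+\infty)$. If all exponents are real, set
\begin{equation}\label{domain}
\mathcal D=\{T\in\CC\ \mid\ \Re T\geq T_0+C_0\log(1+|\Im T|)\}.
\end{equation}
Complex horizons are needed only in Section \ref{sec_sum}.

\begin{lemma}\label{lem_local}
For $T_0$ large, there is a neighborhood $U$ of $0$ in $\CC^{2n}$ such that $V_f$, $V_b$ and $V_T$ extend holomorphically to $w\in U$, analytically in $T\in\mathcal D$, and
\begin{equation}\label{decay}
|R_T(w)|\leq Ce^{-\gamma\Re T}\qquad\text{on }\mathcal D\times U .
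\end{equation}
For real $w\in U$ and real $T\geq T_0$, the three problems have unique solutions.
\end{lemma}

\begin{proof}
Let $t$ run along the broken line with vertices $0$, $\frac12\Re T$, $\frac12\Re T+i\Im T$, $T$, and put $\omega(t)=\exp(-\gamma\min(\Re t,\Re(T-t)))$. The solutions of $\dot\zeta=M\zeta+h$ are
$$
\zeta(t)=e^{tM}\alpha+e^{(t-T)M}\beta+\int_0^te^{(t-t')M}\pi_sh(t')\,dt'-\int_t^Te^{(t-t')M}\pi_uh(t')\,dt',
$$
with $\alpha$ stable and $\beta$ unstable. For $\Re t\geq0$, provided that $t$ is real or that the exponents are real,
$$
\|e^{tM}\pi_s\|+\|e^{-tM}\pi_u\|\leq C(1+|\Im t|)^ne^{-2\gamma\Re t}.
$$
Suppose that $|h|\leq\omega^2$. In the first integral, the first two segments contribute at most $C(1+|t|)^{n+1}e^{-2\gamma\Re t}$. This is at most $C\omega(t)$, because $(1+|\Im t|)^{n+1}\leq e^{\gamma\Re t/2}$ on the path. On the last segment $\omega$ increases and the kernel is integrable, which gives $C\omega(t)$ again. The second integral is symmetric, and the first two terms are bounded by $C(|\alpha|+|\beta|)\omega(t)$.

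The conditions $\pi\zeta(0)=y_0$, $\pi\zeta(T)=y_1$ form a linear system for $(\alpha,\beta)$. For $T_0$ large its matrix is uniformly close to the isomorphism $(\alpha,\beta)\mapsto(\pi\alpha,\pi\beta)$. Hence the linear boundary value problem has a unique solution, and
$$
\sup|\zeta|/\omega\leq C\big(|w|+\sup|h|/\omega^2\big)
$$
uniformly in $T\in\mathcal D$.

The nonlinear part of the extremal system vanishes to second order. By the contraction principle, for a small fixed $\delta$ and all small $w$, there is a unique extremal $\zeta=(y,p)$ with endpoints $w$ and $|\zeta|\leq\delta\omega$. We call it the \emph{small extremal}. It satisfies $|\zeta|\leq C|w|\omega$. The boundary value problem linearized along it is uniquely solvable. The implicit function theorem, applied to the holomorphic flow, therefore shows that $\zeta(0)$ is analytic in $(T,w)$. The same construction on the two half-lines gives the local stable and unstable manifolds.

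Let $w$ and $T$ be real. The small extremal, with control $u$, has cost $\OO(|w|^2)$. By \ref{B}, a competitor $(y+\delta y,u+\delta u)$ with the same endpoints and no greater cost stays near $0$. Subtracting $\int\frac{d}{dt}(p\cdot\delta y)\,dt=0$, we find that its excess cost is
$$
\int\Big(\ell(y+\delta y)-\ell(y)-\nabla\ell(y)\cdot\delta y+\tfrac12|\delta u|^2+|p|\,\OO\big(|\delta y|^2+|\delta y||\delta u|\big)\Big)dt .
$$
Since $Q>0$ and $p$ is small, this is positive unless $(\delta y,\delta u)=0$. The same holds on the half-lines. Thus $V_T$, $V_f$ and $V_b$ are the integrals of $L=\ell+\frac12|g^\top p|^2$ along small extremals, which provides their extensions. The first variation formula reads
\begin{equation}\label{firstvar}
dV_T=p(T)\cdot dy_1-p(0)\cdot dy_0-H\,dT .
\end{equation}
Likewise, the local stable and unstable manifolds are the graphs of $-\nabla V_f$ and $\nabla V_b$.

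As $T\to+\infty$ along the reals, the small extremal seen from either end converges, by uniqueness, to the small extremal on the half-line. By \eqref{firstvar} and $V_T(0)=0$, this gives $R_T\to0$. Evaluating the constant $H$ at the middle of the path gives $|\partial_TR_T|\leq Ce^{-\gamma\Re T}$, and \eqref{decay} follows by integration.
\end{proof}

The closed-loop fields $F_f=f-gg^\top\nabla V_f$ and $F_b=-f-gg^\top\nabla V_b$ both have the eigenvalues $-\lambda_j$ at $0$. Choose a Hermitian Lyapunov norm for each of them, and let $U_r$ be the product of the two balls of radius $r$. There exist $r_0,c_1>0$ such that, for $r\leq r_0$, each flow maps its ball of radius $r$ into its ball of radius $re^{-c_1t}$ in time $t\geq0$. From now on, $U=U_{r_0}$.

\subsection{The expansion near the turnpike}

By \eqref{firstvar}, $\partial_TV_T+H(y_0,-\nabla_{y_0}V_T)=0$. Moreover $H(y_0,-\nabla V_f)=0$. Subtracting, we get
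\begin{equation}\label{HJ}
\partial_TR_T=\mathcal LR_T+h_T,\qquad \mathcal L=F_f\cdot\nabla_{y_0},\qquad h_T=-\tfrac12|g^\top\nabla_{y_0}R_T|^2 .
\end{equation}
Say that a family of holomorphic functions on $U$ has an \emph{expansion of order $N$} if it differs by $\OO(e^{-NT})$, locally uniformly, from a finite sum of terms $q_\mu(T,w)e^{-\mu T}$. Here $\mu\in\Lambda\cup\{0\}$, $\Re\mu\leq N$, and $q_\mu$ is polynomial in $T$ and holomorphic in $w$.

By \eqref{decay}, $R_T$ has an expansion of order $\gamma$. Suppose that it has one of order $N\geq\gamma$. By \eqref{decay} and the Cauchy estimates, $h_T$ has one of order $N+\gamma$. Choose an integer $d$ with $c_1d>N+\gamma$. Write $R_T=R_T'+R_T''$, where $R_T'$ is the Taylor polynomial of $R_T$ in $y_0$ of degree less than $d$.

On jets of this degree, $\mathcal L$ is a matrix with eigenvalues $-k\cdot\lambda$, $|k|<d$. Hence $R_T'$ solves a linear differential system with constant coefficients, forced by the jet of $h_T$. By variation of constants, it has an expansion of order $N+\gamma/2$.

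The other part satisfies $\partial_TR_T''=\mathcal LR_T''+h_T''$, where $h_T''$ is the part of degree at least $d$ in $y_0$ of $h_T+\mathcal LR_T'$. Thus $h_T''$ has an expansion of order $N+\gamma/2$ whose terms all vanish to order $d$ at $y_0=0$. If $\phi_t$ is the flow of $F_f$, acting on $y_0$, then
$$
R_T''=R_{T_0}''\circ\phi_{T-T_0}+\int_0^{T-T_0}h''_{T-t}\circ\phi_t\,dt .
$$
By the Schwarz lemma, composition with $\phi_t$ has norm at most $e^{-c_1dt}$ on the bounded holomorphic functions on $U_r$ that vanish to order $d$ at $y_0=0$. For each term $q_\mu e^{-\mu T}$ of $h_T''$, we may therefore extend the integral to $+\infty$ with an error $\OO(e^{-c_1dT})$. The result is a term of the same form. The remainder of $h_T''$ contributes $\OO(e^{-(N+\gamma/2)T})$.

By induction, $R_T$ has expansions of all orders. A sum of terms $q_\mu(T)e^{-\mu T}$ with $\Re\mu\leq N$ that is $\mathrm o(e^{-NT})$ vanishes identically. So the coefficients are unique, and the term $\mu=0$ is absent. This proves \eqref{expansion} locally uniformly on the complex domain $U$.

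\subsection{Proof of Proposition \ref{prop1} and bound on the degrees}\label{sec_formal}

The part of degree $d$ of $\mathcal N_\tau$ is polynomial in $\tau$, of degree at most $2n(2d-1)$. For $d=1$ this follows from nilpotency. For $d\geq2$, use Duhamel's formula and induction: the nonlinear terms are products of at least two factors, of total degree at most $2n(2d-2)$ in $\tau$, and the integration adds at most $2n$.

The map $\mathcal N_\tau$ commutes with the flow of $\Hs$. Its components therefore contain only monomials $\xi^\alpha\eta^\beta$ with $(\alpha-\beta)\cdot\lambda=\lambda_j$ (for the component $\xi_j$) or $(\alpha-\beta)\cdot\lambda=-\lambda_j$ (for $\eta_j$). In both cases $|\beta|\leq C(|\alpha|+1)$. In particular $\mathcal N_\tau(0,\eta)=(0,E_\tau(\eta))$, where $E_\tau$ is polynomial in $(\tau,\eta)$ and has inverse $E_{-\tau}$.

Replace $b$ by $E_{-\tau}(b)$ in \eqref{relation}. At $z=0$ the right-hand sides become $\Theta(a,0)$ and $\Theta(0,b)$, which do not depend on $\tau$. By the two preceding paragraphs, the coefficient of $z^k$ in these right-hand sides has degree at most $C|k|$ in $\tau$, whatever the degree in $(a,b)$. This property is preserved by sums, products and substitutions.

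Let $\Delta(\tau,z)$ be the Jacobian determinant at $0$ of $(a,b)\mapsto(y_0,y_1)$. It is a polynomial. Moreover $\Delta(\tau,0)$ is a nonzero constant, because $\pi$ is invertible on the stable and unstable subspaces. We can therefore solve for $(a,b)$ by formal iteration, starting from the inverse at $z=0$. When all $z_j$ are nonzero, \eqref{relation} is the graph of the symplectic map
$$
\Theta\circ\mathcal N_\tau\circ D_z\circ\Theta^{-1},\qquad\text{where}\quad D_z(\xi,\eta)=(z\xi,\eta/z).
$$
Hence $p_1\cdot dy_1-p_0\cdot dy_0$ is closed, and $W$ is well defined. The construction gives $\deg_\tau W_k\leq C|k|$. It also shows that each Taylor coefficient of $W$ in $w$ is a polynomial in $(\tau,z)$ divided by a power of $\Delta$.

For $\tau=T$ and $z_j=e^{-\lambda_jT}$, the symplectic map above is the Taylor series of $\Phi_T$. By \eqref{firstvar}, $W$ is then the Taylor series of $V_T$. Every monomial of $\Delta(\tau,z)-\Delta(\tau,0)$ is exponentially small at these values. Expanding $1/\Delta$ in a geometric series, we obtain:
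\begin{equation}\label{coefwise}
\text{each Taylor coefficient in $w$ of }\sum_kW_k(T,w)e^{-(k\cdot\lambda)T}\text{ sums to that of }V_T .
\end{equation}
The convergence is absolute for $T$ beyond a threshold that does not depend on the coefficient, and each of these series is also an asymptotic expansion. By uniqueness of expansions, Proposition \ref{prop1} follows. Since $|k|\leq\Re(k\cdot\lambda)/\nu$, we also get $\deg_TP_\mu\leq\kappa\Re\mu$ on $U$, for some $\kappa$.

\subsection{Distant endpoints. End of the proof}

Let $y(\cdot)$ solve the forward problem. For large $s$, its control on $[0,s]$ minimizes the running cost plus $V_f(y(s))$, and $V_f$ is smooth near $y(s)$. The first-order condition for this free-endpoint problem shows that $y(\cdot)$ is a normal extremal with $p(s)=-\nabla V_f(y(s))$. This is the announced lift to $W^s$.

The critical values of $\pi|_{W^s}$ form a null set, by Sard's theorem. The part of $W^s$ where $\pi$ is a local diffeomorphism is covered by countably many graphs $p=-\nabla S_i(y)$, where $S_i$ is the cost of the forward orbit. If a noncritical value $y_0$ has two minimizers, then $S_i(y_0)=S_j(y_0)$ and $\nabla S_i(y_0)\neq\nabla S_j(y_0)$ for some $i,j$. Such points lie on countably many hypersurfaces. The same argument applies to final points, so $\Omega$ has full measure. It contains $0$ by Lemma \ref{lem_local}.

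Now let $w$ be a point of $\Omega$ or a complex point of $U$. Follow the two stabilizing trajectories from $y_0$ and $y_1$ during a time $s$; in the complex case, use the flows of $F_f$ and $F_b$. This leads to a point $w'$. Taking $s$ large, we can assume that $w'$ belongs to any prescribed $U_r$. We write $H^\infty(O)$ for the space of bounded holomorphic functions on $O$.

\begin{lemma}\label{lem_transport}
For every small complex neighborhood $O'$ of $w'$, there exist a complex neighborhood $O$ of $w$ and a holomorphic map $\Psi$, from a ball about $0$ in $H^\infty(O')$ to $H^\infty(O)$, such that $\Psi(0)=0$ and
\begin{equation}\label{DP}
R_{T+2s}=\Psi(R_T)\qquad\text{for all large }T .
\end{equation}
If $w\in\Omega$, this holds at the real points of $O$, which all belong to $\Omega$, and it defines the extension of $R_{T+2s}$ to $O$. Conversely, for every small neighborhood $O$ of $w$, there exist a neighborhood $O'$ of $w'$ and a map $\Psi'$ of the same kind, from $H^\infty(O)$ to $H^\infty(O')$, with $R_{T-2s}=\Psi'(R_T)$.
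\end{lemma}

\begin{proof}
For small $\rho\in H^\infty(O')$, set $\mathcal V=V_f+V_b+\rho$. For $x=(x_0,x_1)$ near $w'$, let
$$
\zeta_0=\Phi_{-s}(x_0,-\nabla_{x_0}\mathcal V),\qquad\zeta_1=\Phi_s(x_1,\nabla_{x_1}\mathcal V),\qquad \mathcal K_\rho(x)=(\pi\zeta_0,\pi\zeta_1).
$$
The map $\mathcal K_0$ is a local biholomorphism that sends $w'$ to $w$. For $w\in\Omega$, this is part of the definition of regularity. For $w\in U$, the map $\mathcal K_0$ inverts the two closed-loop flows. By the holomorphic implicit function theorem, $\mathcal K_\rho$ has a local inverse on a fixed neighborhood $O$ of $w$, holomorphic in $\rho$.

Define $\widetilde\Psi(\rho)$ at the point $\mathcal K_\rho(x)$ to be $\mathcal V(x)$ plus the integrals of $L$ along the two arcs of duration $s$. Put $\Psi=\widetilde\Psi-\widetilde\Psi(0)$. By the first variation formula, $d\widetilde\Psi(\rho)=p_1\cdot dy_1-p_0\cdot dy_0$, where $p_i$ is the costate of $\zeta_i$. The same construction with $-s$ in place of $s$ therefore undoes this one, and provides $\Psi'$.

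It remains to prove that $V_{T+2s}=\widetilde\Psi(R_T)$ and $V_f+V_b=\widetilde\Psi(0)$ near $w$. It suffices to do so for large $k$ along arbitrary sequences $w_k\to w$ and $T_k\to+\infty$.

Suppose that $w\in U$. The middle part, of duration $T_k$, of the small extremal with endpoints $w_k$ and duration $T_k+2s$ is itself a small extremal. Its endpoints tend to $w'$. The first identity then follows from \eqref{firstvar}, and the second is its limit as $T\to+\infty$.

Suppose that $w\in\Omega$ and that $w_k$ is real. Use the optimal controls of $w$ on the first and last intervals of length $s$, and a small extremal in between. This shows that
$$
\limsup_kV_{T_k+2s}(w_k)\leq V_f(y_0)+V_b(y_1).
$$
Take minimizers for $V_{T_k+2s}(w_k)$. By \ref{B}, a subsequence, seen from either end, converges locally uniformly, with weakly convergent controls. By lower semicontinuity, the two limits solve the stabilization problems for $w$. These solutions are unique, so the pair $x^k$ of states at the times $s$ and $T_k+s$ tends to $w'$.

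The first arc minimizes its cost plus $V_{T_k}(\cdot,x^k_1)$, with a free endpoint. It is therefore the extremal that ends at $(x^k_0,-\nabla_{x_0}V_{T_k}(x^k))$. The last arc is treated in the same way. Hence $\mathcal K_{R_{T_k}}(x^k)=w_k$, and the total cost is $\widetilde\Psi(R_{T_k})(w_k)$.

Finally, apply the same argument to the stabilization problems for $w_k$. It shows that their only solutions are the extremals given by $\mathcal K_0$. Thus $w_k\in\Omega$ for large $k$, and $V_f+V_b=\widetilde\Psi(0)$ at $w_k$.
\end{proof}

In particular, $\Omega$ is open. Write $\Psi(\rho)=\sum_{j\geq1}\Psi_j(\rho,\dots,\rho)$, where $\Psi_j$ is $j$-linear and $\|\Psi_j\|\leq C^j$. Substituting the expansion on $O'$ into \eqref{DP}, we obtain \eqref{expansion} on $O$, with
\begin{equation}\label{coefDP}
e^{-2s\mu}P_\mu(\tau+2s,\cdot)=\sum_{j\geq1}\ \sum_{\mu_1+\dots+\mu_j=\mu}\Psi_j\big(P_{\mu_1}(\tau,\cdot),\dots,P_{\mu_j}(\tau,\cdot)\big).
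\end{equation}
This formula preserves the bound on the degrees. The Cauchy estimates give the statement on derivatives, and Theorem \ref{thm1} is proved.

\section{Proof of Theorem \ref{thm2}}

The coefficients $P_\mu$ have no a priori bound, and a holomorphic function can be small on a real set while being large nearby. The idea is to use dynamic programming to bound the coefficients on a ball by their values on a \emph{smaller} ball. This reverse inequality can then be played against propagation of smallness.

\subsection{A doubling inequality}

Let $\mathbb D$ be the closed unit disc. If the $P_\mu(\tau,\cdot)$ are bounded and holomorphic on $O$, let $\sigma_N(O)$ be the least $\sigma\geq0$ such that
$$
\sup_{\mathbb D\times O}|P_\mu|\leq e^{\sigma\Re\mu}\qquad\text{for all $\mu\in\Lambda$ with }\Re\mu\leq N .
$$
It is finite. By the bound on the degrees, we have for the same $\mu$
\begin{equation}\label{Bernstein}
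|P_\mu(\tau,w)|\leq\big(e^{\sigma_N(O)}|\tau|^\kappa\big)^{\Re\mu}\qquad(|\tau|\geq1,\ w\in O).
\end{equation}
In this section, the constants $C$ never depend on $N$.

\begin{lemma}\label{lem_growth}
In the first part of Lemma \ref{lem_transport}, $\sigma_N(O)\leq\sigma_N(O')+C$. In the converse part, $\sigma_N(O')\leq\sigma_N(O)+C$. For every $r<r_0$,
\begin{equation}\label{doubling}
\sigma_N(U_r)\leq\sigma_N(U_{r/2})+C .
\end{equation}
\end{lemma}

\begin{proof}
Let $\|\Psi_j\|\leq C_1^j$, and choose $c_2$ so large that $C_1\sum_{\mu'\in\Lambda}e^{-c_2\Re\mu'}\leq\frac12$. For $\Re\mu\leq N$ and $\tau\in\mathbb D$, the right-hand side of \eqref{coefDP} is bounded by
$$
e^{(\sigma_N(O')+c_2)\Re\mu}\sum_{j\geq1}\Big(C_1\sum_{\mu'\in\Lambda}e^{-c_2\Re\mu'}\Big)^j\leq e^{(\sigma_N(O')+c_2)\Re\mu}.
$$
Removing the factor $e^{-2s\mu}$ costs $e^{2s\Re\mu}$. Removing the shift in $\tau$ costs at most $(1+2s)^{\kappa\Re\mu}$. This proves the first inequality, and the second is identical.

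For \eqref{doubling}, apply the first inequality at each point $w$ of the closure of $U_r$, with $s$ so large that $O'\subset U_{r/2}$. Then take a finite covering.
\end{proof}

\subsection{From a set of positive measure to a complex neighborhood}\label{sec_01}

We use the two-constants theorem \cite[Section 4.5]{Klimek}. Let $G\subset\CC^d$ be a bounded domain and $K\subset G$ a compact set. Let $E\subset G$ be a ball, or a subset of $\R^d$ of positive measure, so that $E$ is not pluripolar. Then there is $\alpha\in(0,1)$ such that
$$
\sup_K|h|\leq\Big(\sup_E|h|\Big)^\alpha\Big(\sup_G|h|\Big)^{1-\alpha}\qquad\text{for all }h\in H^\infty(G).
$$

Assume that $\sup_\mu|P_\mu(T,w)|^{1/\Re\mu}$ is finite on a subset of $(0,+\infty)\times\Omega$ of positive measure. Fix $r<r_0$ and put $s_N=\sigma_N(U_r)$. We claim that $s_N$ is bounded.

By Lemma \ref{lem_growth}, $\Omega$ is covered by countably many complex balls $O_1$, centered in $\Omega$, on each of which $\sigma_N(O_1)\leq s_N+C$. For one of them, there exist $\tau_0>1$ and a real set $E\subset(0,\tau_0)\times O_1$ of positive measure on which $|P_\mu|\leq e^{C\Re\mu}$ for all $\mu$. Let $O_2$ be the concentric ball of half the radius. Apply the two-constants theorem in $\{|\tau|<\tau_0\}\times O_1$, using \eqref{Bernstein}. We obtain
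$$
\sigma_N(O_2)\leq(1-\alpha)s_N+C .
$$
The converse part of Lemma \ref{lem_growth} transfers this bound to a ball $O'\subset U_r$. A second application of the two-constants theorem, in $U_r$ and for each $\tau\in\mathbb D$, gives
$$
\sigma_N(U_{r/2})\leq\alpha'\sigma_N(O')+(1-\alpha')s_N\leq(1-\alpha\alpha')s_N+C .
$$
By \eqref{doubling}, $s_N\leq(1-\alpha\alpha')s_N+C$. Since $s_N$ is finite, the claim follows.

\subsection{Bounded growth implies normalizability}

Assume that $\sigma_N(U_r)$ is bounded. Consider the compact group
$$
\TT=\{\theta\in\CC^n\ \mid\ |\theta_j|=1,\ \ \theta^k=1\text{ for all $k\in\Z^n$ with }k\cdot\lambda=0\}.
$$
For $\theta\in\TT$, the number $\theta^k$ depends only on $\mu=k\cdot\lambda$; we denote it by $\theta^\mu$. Take $z^0_j=e^{-\sigma\lambda_j}$ with $\sigma$ large. By Proposition \ref{prop1},
$$
W(0,w,\theta z^0)=V_f(y_0)+V_b(y_1)+\sum_{\mu\in\Lambda}\theta^\mu e^{-\sigma\mu}P_\mu(0,w)
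$$
as Taylor series in $w$. The right-hand side is holomorphic on $U_r$ and bounded uniformly in $\theta$.

This function generates the formal map $\Theta D_{\theta z^0}\Theta^{-1}$, which sends $(y_0,-\nabla_{y_0}W)$ to $(y_1,\nabla_{y_1}W)$. By \eqref{relation}, the map $w\mapsto(y_0,-\nabla_{y_0}W)$ has an invertible differential at $0$, continuous in $\theta$. By the inverse function theorem, the maps $\Theta D_{\theta z^0}\Theta^{-1}$ converge and are uniformly bounded on a common ball. Composing with the inverse of the one for $\theta=1$, we see that the same is true of
$$
\varrho_\theta=\Theta D_\theta\Theta^{-1},\qquad\theta\in\TT .
$$
These maps form a local holomorphic symplectic action of $\TT$. It preserves $H$, by \eqref{BNF}.

We conclude as in \cite{Zung}. Let $\Theta_1$ be the linear part of $\Theta$. The Haar average $\int_\TT D_\theta^{-1}\Theta_1^{-1}\varrho_\theta\,d\theta$ is a local biholomorphism that conjugates $\varrho_\theta$ to $D_\theta$. It carries the symplectic form to a $D_\theta$-invariant form that is standard at $0$. Moser's proof of the Darboux theorem, with the radial primitive, makes this form standard by an equivariant map tangent to the identity. We thus obtain a convergent symplectic map $\Theta'$, with linear part $\Theta_1$, such that $H\circ\Theta'$ is invariant under all $D_\theta$. Each of its monomials $\xi^\alpha\eta^\beta$ satisfies $\theta^{\alpha-\beta}=1$ on $\TT$, which by duality means $(\alpha-\beta)\cdot\lambda=0$. Hence $H$ is normalizable.

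Together with Section \ref{sec_01}, this proves (ii) by contraposition.

\subsection{Normalizability implies convergence}

Suppose that $\Theta$ converges. Then \eqref{relation} is holomorphic for $|\tau|<2$ and small $(a,b,z)$. By the implicit function theorem, $W$ is holomorphic for $\tau$ near $\mathbb D$ and small $(w,z)$. The Cauchy estimates give $|W_k|\leq C^{|k|}$ on $\mathbb D\times U_r$, for some $r$ and all $k\neq0$. So $\sigma_N(U_r)$ is bounded.

By Lemma \ref{lem_growth}, every point of $\Omega$ has a neighborhood $O$ with $\sigma=\sup_N\sigma_N(O)<+\infty$. By \eqref{Bernstein},
$$
|P_\mu(T,w)e^{-\mu T}|\leq e^{-(T-\kappa\log T-\sigma)\Re\mu}\qquad(T\geq1,\ w\in O),
$$
so the series converges absolutely and uniformly for large $T$. On $U_r$, its sum is $R_T$ by \eqref{coefwise}. On $O$, the same follows from \eqref{DP} and \eqref{coefDP}, by rearranging absolutely convergent series. This proves (i).

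\section{Proof of Theorem \ref{thm3}}

If $n=2$ and the exponents are not real, then $\lambda_2=\bar\lambda_1$ and $\lambda_1/\lambda_2\notin\R$. Part (i) thus follows from Theorem \ref{thm2} and the results recalled after \eqref{BNF}. We prove (ii), keeping the reduction of Section \ref{sec_reduction}.

\subsection{A formal first integral and its variation}

Put $G=\Hs\circ\Theta^{-1}$. Let $X=\{\cdot,H\}$ and $\Xs=\{\cdot,G\}$ be the derivations along the two Hamiltonian fields. By \eqref{BNF}, on each space of jets $\Xs$ is the semisimple part in the Jordan decomposition of $X$. So $G$ does not depend on the choice of $\Theta$, and it converges if $H$ is normalizable. It suffices to make $G$ diverge.

\begin{lemma}[after P\'erez-Marco \cite{PM}]\label{lem_PM}
Let $H_t$ be a family with fixed quadratic part, whose part of degree $d$ is polynomial in $t$ of degree at most $d-2$. If $G_t$ converges for a set of real $t$ of positive measure, then $G_t$ and $\partial_tG_t$ converge for every $t\in\CC$.
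\end{lemma}

\begin{proof}
The weight $d-2$ is additive under Poisson brackets, and the homological operator of Birkhoff's algorithm does not depend on $t$. Hence the coefficients of order $d$ of $G_t$ are polynomials in $t$ of degree at most $d-2$. For some $C$, they are bounded by $C^d$ on a fixed bounded set of positive measure. By the Remez inequality, they are bounded by $(C'(1+|t|))^d$ on $\CC$.
\end{proof}

Consider a family $H_t=H-t\psi(y)$, with $\psi=\OO(|y|^4)$, and set $G'=\partial_tG_t|_{t=0}$. Differentiating $\{G_t,H_t\}=0$ gives
\begin{equation}\label{homol}
XG'=-\Xs\psi .
\end{equation}
Differentiating $G_t=\Hs\circ\Theta_t^{-1}$ shows that $G'$ is a Poisson bracket with $G$, so it lies in the range of $\Xs$. On each space of jets, $X$ is invertible on that range. Its inverse there, and $\Xs$ itself, are polynomials in $X$. Consequently,
\begin{equation}\label{cyclic}
\text{every jet of $G'$ is obtained by applying a polynomial in $X$ to the jet of $\psi$.}
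\end{equation}

\subsection{Divergence for linear dynamics}

Let $H_2$ be the quadratic part of $H$. Let $\mathcal E$ be the Fr\'echet space of entire functions of $y$ that are real on $\R^n$ and are $\OO(|y|^4)$ at $0$.

\begin{lemma}\label{lem_div}
If $n\geq3$, or if $n=2$ and the exponents are real, then there is $\psi_1\in\mathcal E$ such that the series $G$ of $H_2-\psi_1$ diverges.
\end{lemma}

\begin{proof}
\emph{Step 1: an integrable factor.} Substitute $p-\nabla^2V_f(0)y$ for $p$. By the Riccati equation, $H_2$ becomes $p\cdot A_-y+\frac12|B^\top p|^2$, where $A_-=DF_f(0)$. The pair $(A_-,B)$ is controllable. By the real Schur decomposition, there are real linear coordinates $y=(y',y'')$, with $y'\in\R^r$, in which
$$
A_-=\begin{pmatrix}A'&0\\ *&A''\end{pmatrix},\qquad B=\begin{pmatrix}B'\\ B''\end{pmatrix}.
$$
Here either $r=1$, or $r=2$ and $A'$ has nonreal eigenvalues. The hypothesis of the lemma ensures that $r<n$. There exist a nonconstant real homogeneous polynomial $q(y'')$ and $\beta>0$ such that $\nabla q\cdot A''y''=-\beta q$. Indeed, take a real linear eigenfunction of $A''$, or the product of two conjugate ones.

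For $v\in\R^r$, set
$$
H^0=H_2-(v\cdot y')^4,\qquad H'=p'\cdot A'y'+\tfrac12|B'^\top p'|^2-(v\cdot y')^4 .
$$
The subspace $\{p''=0\}$ is invariant under the flow of $H^0$. On it, $(y',p')$ follows the flow of $H'$, and $\dot y''-A''y''$ is a linear function of $(y',p')$.

By the results recalled after \eqref{BNF}, which hold for any holomorphic Hamiltonian, there are holomorphic canonical coordinates in which $H'=-h(I)$, with $I_j=\xi_j\eta_j$ for $1\leq j\leq r$. In these coordinates,
$$
v\cdot y'=\sum_j(a_j\xi_j+b_j\eta_j)+\text{higher-order terms}.
$$
Since $(A',B')$ is controllable, no eigenvector of the linearized system of $H'$ has $y'=0$. We can thus fix $v$ so that all the numbers $e_j=a_jb_j$ are nonzero.

The quadratic part of $h$ is the resonant part of $(\sum_ja_j\xi_j+b_j\eta_j)^4$. With $J_j=e_jI_j$, it equals $6J_1^2$ if $r=1$, and $6(J_1^2+4J_1J_2+J_2^2)$ if $r=2$. Put $\varpi(I)=\sum_j\partial_jh(I)$. Then $\varpi(0)=-\operatorname{tr}A'>0$, and the linear part of $\varpi$ is
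$$
12e_1J_1\quad\text{if }r=1,\qquad 12\big((e_1+2e_2)J_1+(2e_1+e_2)J_2\big)\quad\text{if }r=2 .
$$
It is not zero. Choose $\rho_j>0$ such that it does not vanish at the point $I^0$ given by $I_j^0=\rho_j^2/e_j$.

\medskip
\emph{Step 2: a common radius of convergence.} Suppose that the lemma is false. For $\psi\in\mathcal E$, let $G'[\psi]$ be the variation associated with the family $H^0-t\psi$. It converges, by Lemma \ref{lem_PM}. It is linear in $\psi$, and each of its Taylor coefficients is continuous on $\mathcal E$.

For $j\geq1$, consider the set of $\psi$ such that, for every $d$, the coefficients of order $d$ of $G'[\psi]$ are bounded by $j^d$. These sets are closed, convex and symmetric, and they cover $\mathcal E$. By Baire's theorem, one of them is a neighborhood of $0$. By linearity, all the series $G'[\psi]$ converge on one polydisc.

\medskip
\emph{Step 3: reduction to the factor.} Take $\psi=(v\cdot y')^Nq(y'')^l$, with $N\geq0$ and $l\geq4$. Consider the formal series whose restriction to $\{p''=0\}$ has the form
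$$
\varphi(y',p')\,q(y'')^l+\text{terms of lower degree in }y''.
$$
They form a space that contains $\psi$ and is invariant under $X=\{\cdot,H^0\}$. On the leading coefficient $\varphi$, the operator $X$ acts as $X'-l\beta$, where $X'=\{\cdot,H'\}$. These statements hold on every space of jets as well, and the Jordan decomposition passes to invariant subspaces and to quotients. So $\Xs$ acts on $\varphi$ as $\Xs'-l\beta$, where $\Xs'$ is the semisimple part of $X'$.

By \eqref{cyclic}, $G'[\psi]$ belongs to this space. By \eqref{homol}, its leading coefficient satisfies
\begin{equation}\label{factor}
(X'-l\beta)\varphi=-(\Xs'-l\beta)(v\cdot y')^N .
\end{equation}
By Step 2, $\varphi$ is holomorphic on a neighborhood of $0$ that depends neither on $N$ nor on $l$.

\medskip
\emph{Step 4: resonant tori.} For small complex $\varepsilon\neq0$, consider the torus
$$
\xi_j=\varepsilon\rho_je^{-i\vartheta_j}/a_j,\qquad\eta_j=\varepsilon\rho_je^{i\vartheta_j}/b_j,\qquad\vartheta\in(\R/2\pi\Z)^r,
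$$
on which $I=\varepsilon^2I^0$. For a holomorphic function, denote by $[\,\cdot\,]_k$ the coefficient of $e^{ik(\vartheta_1+\dots+\vartheta_r)}$ in the Fourier series of its restriction to this torus. The operators $X'$ and $\Xs'$ multiply this coefficient by $k\varpi(\varepsilon^2I^0)$ and $k\varpi(0)$ respectively. Hence \eqref{factor} gives
$$
\big(k\varpi(\varepsilon^2I^0)-l\beta\big)[\varphi]_k=-\big(k\varpi(0)-l\beta\big)\big[(v\cdot y')^N\big]_k .
$$
The function $\varepsilon\mapsto\varpi(\varepsilon^2I^0)$ is not constant, so it is open. There are therefore arbitrarily small $\varepsilon$, and integers $k\geq1$ and $l\geq4$ depending on $\varepsilon$, such that
$$
\varpi(\varepsilon^2I^0)=l\beta/k\neq\varpi(0).
$$
For these values, $[(v\cdot y')^N]_k=0$ for all $N$. Writing $Y_\varepsilon(\vartheta)=v\cdot y'/\varepsilon$ and summing the exponential series, we get
\begin{equation}\label{moments}
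\int e^{sY_\varepsilon(\vartheta)}e^{-ik(\vartheta_1+\dots+\vartheta_r)}\,d\vartheta=0\qquad\text{for all }s>0 .
\end{equation}

As $\varepsilon\to0$, the function $Y_\varepsilon$ tends to $2\sum_j\rho_j\cos\vartheta_j$, uniformly for $|\Im\vartheta|\leq1$. So it has a complex critical point $\vartheta_\varepsilon$ that tends to $0$. Translate the torus of integration by $\vartheta_\varepsilon$. The function $\vartheta\mapsto\Re Y_\varepsilon(\vartheta_\varepsilon+\vartheta)$ is $C^2$-close to $2\sum_j\rho_j\cos\vartheta_j$ and is critical at $0$. Hence $0$ is its only global maximum, and it is nondegenerate. This requires a smallness of $\varepsilon$ that does not depend on $k$.

Fix such an $\varepsilon$ and its $k$. By Laplace's method, the integral in \eqref{moments} is equivalent to $Cs^{-r/2}e^{sY_\varepsilon(\vartheta_\varepsilon)}$ as $s\to+\infty$, with $C\neq0$. This is a contradiction.
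\end{proof}

\subsection{End of the proof}

We apply Lemma \ref{lem_PM} three times.

First, the family $t^{-2}H(ty,tp)-\psi_1(y)$ equals $H_2-\psi_1$ at $t=0$, where $G$ diverges. So $G$ diverges for some real $t\neq0$. After rescaling, $G$ diverges for $H-\psi_2$, where $\psi_2(y)=t^2\psi_1(y/t)$.

Next, write $\psi_2=\sum_{|\alpha|\geq4}c_\alpha y^\alpha$ and set
$$
\psi_3=\sum_\alpha|c_\alpha|\big((y\cdot y)^{\lfloor|\alpha|/2\rfloor}+(y\cdot y)^{\lceil|\alpha|/2\rceil}\big).
$$
Then $\psi_3\in\mathcal E$, and $\psi_3\geq|\psi_2|$ on $\R^n$. In the family $H-\psi_2-t\psi_3$, the series $G$ diverges at $t=0$, hence for some $t\geq1$. For that $t$, put $\psi=\psi_2+t\psi_3\geq0$.

Finally, in the family $H-t\psi$, the series $G$ diverges at $t=1$, hence for almost every real $t$. Theorem \ref{thm3} is proved.

\begin{remark}
Divergence already occurs for polynomial data. Take $\dot x=u$ in $\R^2$ and
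$$
\ell(x)=\tfrac12|x|^2+x_1^4+x_2^4+t\,x_1^2x_2^2 .
$$
At $t=0$ the normal form is $-h(I_1)-h(I_2)$, with $h'(0)=1$ and $h'$ not constant. In imaginary time, each $x_j$ is a Duffing oscillator. Its small real solutions are multiples of the Jacobi function $\mathrm{cn}$, with frequency $h'(I_j)$, and all the even harmonics of $\mathrm{cn}^2$ are nonzero. There are arbitrarily small products of such orbits on which $k_1h'(I_1)+k_2h'(I_2)=0$, with $k_1,k_2$ even and $k_1+k_2\neq0$. On them, \eqref{homol} has no solution for $\psi=x_1^2x_2^2$. By Lemma \ref{lem_PM}, case (ii) of Theorem \ref{thm2} holds for almost every $t>0$.
\end{remark}

\section{An additional result for real exponents}\label{sec_sum}

\subsection{Setting and main result}

When the exponents are real, the series can be summed even if it diverges. Fix an integer $K\geq3(\kappa+C_0)+3$, with $C_0$ as in \eqref{domain}. For an integer $N\geq1$, define
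$$
\chi_N(\mu)=\operatorname{Prob}\big(N+Z_1+\dots+Z_{KN}>\mu\big),
$$
where the $Z_i$ are independent and uniform on $[0,1/K]$. This is a spline of class $C^{KN-1}$, equal to $1$ for $\mu\leq N$ and to $0$ for $\mu\geq2N$. Define the finite sum
$$
R_T^{[N]}(w)=\sum_{\mu\in\Lambda,\ \mu<2N}e^{-\mu T}\sum_{0\leq j\leq\kappa\mu}\frac{(-1)^j}{j!}\,\chi_N^{(j)}(\mu)\,\partial_T^jP_\mu(T,w).
$$
Its terms with $\mu\leq N$ are exactly those of \eqref{expansion}.

\begin{theorem}\label{thm4}
Assume \ref{H1}--\ref{H3}, and that all exponents are real. For every compact subset of $\Omega$, there exist $C,c,T_1>0$ such that, on this set,
$$
\big|R_T(w)-R_T^{[N]}(w)\big|\leq Ce^{-cNT}\qquad\text{for all $T\geq T_1$ and all }N\geq1 .
$$
\end{theorem}

The constants do not depend on $N$. Thus, for each fixed $T\geq T_1$, the coefficients of the expansion at the single point $w$ yield $V_T(w)$ exactly, with geometric convergence in $N$.

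\subsection{Proof of Theorem \ref{thm4}}

By Lemmas \ref{lem_local} and \ref{lem_transport}, after increasing $T_0$, the function $R(\zeta)=R_\zeta(w)$ is holomorphic and bounded on the region $\mathcal D$ of \eqref{domain}, uniformly in $w$. Let $\Gamma$ be the boundary of $\mathcal D$, oriented upwards. For $\Re z>0$,
\begin{equation}\label{laplace}
\int_\R\chi_N(\mu)e^{\mu z}\,d\mu=\frac{\phi(z)^N}{z},\qquad\text{where}\quad\phi(z)=e^z\Big(\frac{e^{z/K}-1}{z/K}\Big)^K .
\end{equation}
We have $|\phi(z)|\leq e^{2\max(\Re z,0)}(2K/|z|)^K$ everywhere, and $|\phi(z)|\leq e^{\Re z}\min(1,2K/|z|)^K$ for $\Re z\leq0$. For $a\geq0$, put
$$
\mathcal I_a[h]=\frac1{2\pi i}\int_{\Gamma+a}h(\zeta)\,\frac{\phi(\zeta-T)^N}{\zeta-T}\,d\zeta .
$$
By the choice of $K$, the integrands below decay fast enough to justify each change of contour. For $a\geq T>T_0$, the residue theorem gives $R(T)=\mathcal I_a[R]-\mathcal I_0[R]$.

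We first show that $\mathcal I_a[R]=R_T^{[N]}$. Write
$$
R(\zeta)=\sum_{\mu\leq2N+1}P_\mu(\zeta,w)e^{-\mu\zeta}+h(\zeta).
$$
For $j\leq\kappa(2N+1)$, move the contour to a vertical line and invert \eqref{laplace}. This gives
$$
\mathcal I_a[\zeta^je^{-\mu\zeta}]=(-\partial_\mu)^j\big(\chi_N(\mu)e^{-\mu T}\big).
$$
By the Leibniz rule, the finite sum contributes $R_T^{[N]}$.

Set $d=(\kappa+C_0)(2N+1)$, so that $d\leq KN-3$. The function $h(\zeta)e^{(2N+1)\zeta}\zeta^{-d}$ has at most exponential growth in $\mathcal D$. It is bounded on $\Gamma$, and also on the real axis by Theorem \ref{thm1}. The upper and lower halves of $\mathcal D$ each lie in a quadrant, so the function is bounded on $\mathcal D$ by the Phragm\'en--Lindel\"of principle. Hence $\mathcal I_a[h]=\OO(e^{-a})$ as $a\to+\infty$. Since $\mathcal I_a[h]$ does not depend on $a\geq T$, it is zero.

It remains to bound $\mathcal I_0[R]$. Let $\zeta\in\Gamma$, $z=\zeta-T$ and $t=\Im\zeta$. If $\Re z\leq-T/2$, then
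$$
|\phi(z)|\leq e^{-T/2}\min(1,2K/|t|)^K .
$$
Otherwise $1+|t|\geq e^{(T/2-T_0)/C_0}$, and for large $T$
$$
|\phi(z)|\leq(1+|t|)^{2C_0}(2K/|t|)^K\leq(1+|t|)^{-2}.
$$
So there exist $c,T_1>0$ such that, for $T\geq T_1$, we have $|z|\geq1$ and $|\phi(z)|\leq e^{-cT}$ on $\Gamma$, and $\int_\Gamma|\phi(z)|\,|d\zeta|\leq Ce^{-cT}$. It follows that $|\mathcal I_0[R]|\leq Ce^{-cNT}$, which proves the theorem.

\section{Conclusion}

Under \ref{H1}--\ref{H3}, the two-term expansion of the value function at regular endpoints is the beginning of a complete series, described by the Birkhoff normalization of the extremal system at the turnpike. The series converges when a convergent normalization exists, and diverges almost everywhere when none does. The LQ approximation guarantees convergence only in dimension one, and in dimension two with nonreal poles. We end with two questions that are not settled here.

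\paragraph{Nonreal exponents}
The proof of Theorem \ref{thm4} uses the fact that the linearized flow grows only polynomially in imaginary time. This fails when some exponent is not real. For such problems in dimension $n\geq3$, we do not know whether the expansion at one pair of endpoints always determines the value function at that pair.

\paragraph{Infinite dimension}
For parabolic equations the closed-loop poles are discrete, so an analogue of \eqref{expansion} can be formulated. Theorem \ref{thm3} suggests that it should usually diverge. For wave equations, infinitely many poles may lie in a vertical strip, and the terms would have to be grouped differently.

\end{document}
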